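\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\ve}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\I}{\mathcal I}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[The cost of degeneracy]{The cost of degeneracy in distance-sparsity transference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aliev, Celaya, Henk and Williams showed that a nondegenerate vertex of $\{{\ve x}\ge{\ve 0}: A{\ve x}={\ve b}\}$ lies within $\ell_\infty$-distance $r2^{-r}\Sigma(A)/\gcd(A)$ of each vertex of its corner polyhedron that has $r\ge2$ nonzero nonbasic entries. Here $\Sigma(A)$ is the largest absolute maximal minor of $A$. When $d$ basic variables vanish, their bound carries an extra factor $r^d$. We prove that this factor cannot be reduced below $(2-\epsilon)^d$ once $r\ge C(\epsilon)d$. The examples are built from knapsack equations, with coefficients of both signs and of size at most $(1+\epsilon)2^{n-2}$, whose integer hulls have a vertex with $n$ nonzero entries. They also give, for $m$ equations, vertices of integer hulls with support of size at least $2m+\log_2\Sigma(A)-\epsilon$.

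For the product inequality behind the transference bound, applied to vertices whose sign-constrained entries are all positive, we determine the best factor up to $2^{O(r)}$: it is $\min\{r,\log_2(2+2d/r)\}^{r/2}$. We also show that the exponential decay of the distance is lost for $d=(r-1)^2$. For $d=o(r)$ our lower and upper bounds do not match.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

This paper gives lower bounds for the price that the link between proximity and sparsity in integer programming has to pay at a degenerate vertex.

Proximity bounds, such as those of Cook et al.\ \cite{CGST} and of Eisenbrand and Weismantel \cite{EW}, control how far an integer solution lies from a vertex of the linear relaxation. Sparsity bounds, such as those in \cite{ADEOW,BJK}, control the number of its nonzero entries. Aliev, Celaya, Henk and Williams \cite{ACHW} found that for vertices of corner polyhedra the first quantity decays exponentially in the second. Their bound is optimal at nondegenerate vertices. At degenerate vertices it contains an additional factor, and our subject is how much of that factor is needed.

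We first fix the notation. Let $A\in\Z^{m\times n}$ have rank $m<n$ and let ${\ve b}\in\Z^m$. For $\gamma\subseteq\{1,\ldots,n\}$ we write $\bar\gamma$ for the complement of $\gamma$, and $A_\gamma$, ${\ve x}_\gamma$ for the columns of $A$ and the entries of ${\ve x}$ with indices in $\gamma$. The set $\gamma$ is a \emph{basis} if $A_\gamma$ is square and nonsingular. The largest absolute value and the greatest common divisor of the $m\times m$ minors of $A$ are denoted by $\Sigma(A)$ and $\gcd(A)$. Further, $\|{\ve x}\|_0$ is the size of the support $\supp({\ve x})$, the all-ones vector is ${\ve 1}$, and $\log$ is the binary logarithm. Set
\[
P(A,{\ve b})=\{{\ve x}\in\R^n_{\ge0}:A{\ve x}={\ve b}\}\,,\qquad P_I(A,{\ve b})=\conv(P(A,{\ve b})\cap\Z^n)\,.
\]
Let ${\ve x}^*$ be a vertex of $P(A,{\ve b})$ and $\tau=\supp({\ve x}^*)$. The \emph{degeneracy} of ${\ve x}^*$ is $d=m-|\tau|$. Keeping only the inequalities that are tight at ${\ve x}^*$ gives the polyhedron
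\[
C_\tau(A,{\ve b})=\conv(\{{\ve x}\in\Z^n:A{\ve x}={\ve b},\ {\ve x}_{\bar\tau}\ge{\ve 0}\})\,,
\]
see \cite{Thomas,ACHW}. For $d=0$ this is the corner polyhedron of Gomory \cite{Gomory}.

We call $\I=(A,{\ve b},{\ve x}^*,{\ve z}^*)$ an \emph{instance of type $(r,d)$} if ${\ve x}^*$ has degeneracy $d$, the point ${\ve z}^*$ is a vertex of $C_\tau(A,{\ve b})$ with $z^*_j>0$ for all $j\in\bar\tau$, and $n-m=r\ge2$. Then $\|{\ve z}^*_{\bar\gamma}\|_0=r$ for every basis $\gamma\supseteq\tau$, so that no choice of basis can help against the examples below. Define
\[
T(\I)=\|{\ve x}^*-{\ve z}^*\|_\infty\,\frac{2^r}{r}\,\frac{\gcd(A)}{\Sigma(A)}\,,\qquad
G(\I)=\min_{\gamma}\frac{\gcd(A)}{|\det(A_\gamma)|}\prod_{j\in\bar\gamma}(z^*_j+1)\,,
\]
where $\gamma$ runs over the bases containing $\tau$. Thus $T$ measures the loss in the transference bound and $G$ the loss in Gomory's product inequality. Let $T(r,d)$ and $G(r,d)$ be their suprema over all instances of type $(r,d)$. Sections 3 and 4 of \cite{ACHW} show that
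\begin{equation}\label{eq:known}
T(\I)\le G(\I)\le r^d\,.
\end{equation}
The cube slicing argument used by Aliev, Celaya and Henk \cite{ACH}, and more recently by Aliev, Averkov, Jones and Oertel \cite{AAJO}, improves this to
\begin{equation}\label{eq:slicing}
G(r,d)\le\binom{r+d}{d}^{1/2}.
\end{equation}
We recall the proof in Section \ref{sec:product}. Our main result shows that every unit of degeneracy can cost a factor arbitrarily close to two.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $d\ge1$ and $r\ge Cd$ there is an instance of type $(r,d)$ with $m=d+1$ and ${\ve z}^*={\ve 1}$ such that
\begin{equation}\label{eq:main}
\|{\ve x}^*-{\ve z}^*\|_\infty\,\frac{2^r}{r}\ge(2-\epsilon)^d\,\frac{\Sigma(A)}{\gcd(A)}\,.
\end{equation}
\end{thm}

In particular, $\liminf_{r\to\infty}T(r,d)\ge2^d$ for each $d\ge1$. Both $T(r,d)$ and $G(r,d)$ are nondecreasing in $d$ (Lemma \ref{lem:monotone}). Hence Theorem \ref{thm:main} and \eqref{eq:slicing} show that both are $2^{\Theta(d)}$ when $d$ and $r$ are large and of the same order.

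It is asked in \cite{ACHW} whether the bound $T\le1$, which holds for $d=0$, extends to the vertices of the integer hull. Transference bounds for $P_I(A,{\ve b})$ in terms of $\sqrt{\det(AA^\top)}$ were later obtained in \cite{ACH,AAJO}. The point ${\ve z}^*$ in Theorem \ref{thm:main} is nonnegative, so it is a vertex of $P_I(A,{\ve b})$ as well. Therefore the inequality in terms of $\Sigma(A)$ fails for integer hulls already with two equations, and with $m$ equations it needs an extra factor of at least $2^{m-1}$.

This remains so if ${\ve x}^*$ and ${\ve z}^*$ must be optimal for a common objective. Indeed, a linear function with unique minimizer ${\ve z}^*$ on $C_\tau(A,{\ve b})$ is positive on all nonzero rational feasible directions at ${\ve x}^*$, and so ${\ve x}^*$ minimizes it on $P(A,{\ve b})$.

\subsection{Knapsacks with entries of both signs}

For $m=1$ we write $P_I({\ve a},\beta)$ for the integer hull of $\{{\ve x}\ge{\ve 0}:{\ve a}^\top{\ve x}=\beta\}$. The standard example of a knapsack for which ${\ve 1}$ is a vertex of the integer hull is ${\ve a}=(1,2,\ldots,2^{n-1})^\top$, see \cite{ACHW,BJK}. Theorem \ref{thm:main} rests on the fact that coefficients of about half this size are enough if they may have both signs.

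\begin{thm}\label{thm:knapsack}
For every $\epsilon>0$ there is $n_0$ such that for each $n\ge n_0$ there is ${\ve a}\in\Z^n$ with $\gcd(a_1,\ldots,a_n)=1$ and the following properties. With $\beta={\ve a}^\top{\ve 1}$, the point ${\ve 1}$ is a vertex of $P_I({\ve a},\beta)$, and
\begin{equation}\label{eq:knapsack}
\|{\ve a}\|_\infty\le(1+\epsilon)2^{n-2}\,,\qquad 0<\beta<2^{n-2}\,.
\end{equation}
One may take $n_0=O(\epsilon^{-1}\log^2(1/\epsilon))$ as $\epsilon\to0$.
\end{thm}

A small member of the underlying family (Lemma \ref{lem:alpha} with $q=2$, $k=5$) is the equation
\[
11x_1-12x_2+10x_3-14x_4+6x_5=1\,.
\]
Its integer hull has the vertex ${\ve 1}$, although all coefficients are smaller than $2^4$ in absolute value.

If ${\ve 1}$ is a vertex, then the numbers $|a_i|$ have distinct subset sums. Sets with distinct subset sums and much smaller elements exist, by the recent disproof of a conjecture of Erd\H{o}s reported by Adamczewski and Bloom \cite{AB}. That condition, however, only prevents ${\ve 1}$ from being the midpoint of two integer solutions. From the disproof we borrow the idea of a lattice arranged along a cycle of odd length. It appears there through the matrix $I+\frac12\Pi$, with $\Pi$ a cyclic permutation matrix. Our observation is that with suitable signs such a cycle can be analysed using inequalities in one direction only, and this is what the vertex property requires.

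Theorem \ref{thm:knapsack} also has a consequence for sparsity alone.

\begin{cor}\label{cor:support}
For every $m\ge1$ and $\epsilon>0$ there are an integer matrix $A$ with $m$ rows and rank $m$, and an integer vector ${\ve b}$, such that $P_I(A,{\ve b})$ has a vertex ${\ve z}^*$ of full support with
\begin{equation}\label{eq:support}
\|{\ve z}^*\|_0\ge2m+\log\Sigma(A)-\epsilon\,.
\end{equation}
The same holds for a nonnegative matrix $A$ if $2m$ is replaced with $2m-1$.
\end{cor}

Direct sums of the standard example give only $m+\log\Sigma(A)$. In the other direction, for a vertex of full support the sparsity bound in \cite{ADEOW} and the Cauchy--Binet formula give $n\le m+\log\Sigma(A)+\frac12\log\binom nm$. By \eqref{eq:support}, the last term cannot be replaced with $\lambda m$ for any $\lambda<1$.

\subsection{Vertices of high degeneracy}

When $d$ is much larger than $r$, both \eqref{eq:known} and \eqref{eq:slicing} are far from the truth. The next result determines $G(r,d)^{1/r}$ up to an absolute constant for all $r$ and $d$.

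\begin{thm}\label{thm:product}
Let $r\ge2$, $d\ge0$ and $\ell=\min\{r,\log(2+2d/r)\}$. Then
\begin{equation}\label{eq:product}
(2^{-15}\ell)^{r/2}\le G(r,d)\le(10\,\ell)^{r/2}\,.
\end{equation}
\end{thm}

Thus the loss in the product inequality is at most exponential in $r$ if and only if $d=O(r)$, and it is $r^{r/2}2^{O(r)}$ once $d\ge2^r$. The upper bound in \eqref{eq:product} applies a volume estimate due to Gluskin \cite{Gluskin} and to Carl and Pajor \cite{CP}. No attempt has been made to optimize the constants.

We return to the distance. By \eqref{eq:known} and \eqref{eq:slicing}, every instance satisfies $\|{\ve x}^*-{\ve z}^*\|_\infty\le r2^{-(r-d)/2}\Sigma(A)/\gcd(A)$, so the decay is still exponential for $d\le(1-\epsilon)r$. Our last result shows that it does not survive arbitrary degeneracy, even if we are free to choose the integer point.

\begin{thm}\label{thm:collapse}
For all integers $h,k\ge1$ there is an instance of type $(hk+1,hk^2)$ such that ${\ve z}^*$ is the only integer point of $P(A,{\ve b})$ and
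\begin{equation}\label{eq:collapse}
\|{\ve x}^*-{\ve z}^*\|_\infty\ge\frac{1}{2(k+1)^h}\,\frac{\Sigma(A)}{\gcd(A)}\,.
\end{equation}
In particular, for $d=(r-1)^2$ the distance can be as large as $\Sigma(A)/(2r\gcd(A))$.
\end{thm}

The lattice in the proof comes from the work of Kuhlmann and Weismantel \cite{KW} on short vectors and on the faces that contain vertices of integer hulls. What we add is its realization at a degenerate vertex. The case $k=2$ shows that their lattices already force a loss $c^d$ for some $c>1$. The base $2$ in Theorem \ref{thm:main}, and the loss for $d=1$, come from Theorem \ref{thm:knapsack}.

We do not determine the order of $T(r,d)$ and $G(r,d)$ for $d=o(r)$. There the gap between $(2-\epsilon)^d$ and \eqref{eq:slicing} remains, and we do not know whether $G(r,d)\le2^d$ always holds.

\section{Lattices and vertices}

We use the following description of vertices throughout. A point ${\ve z}$ of a set $S\subset\Z^n$ is a vertex of $\conv(S)$ if and only if, whenever ${\ve z}$ is a convex combination of points of $S$ with positive coefficients, all of these points equal ${\ve z}$.

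Consider an instance $\I$ of type $(r,d)$. Let the columns of $H\in\Z^{n\times r}$ form a basis of the lattice $\ker(A)\cap\Z^n$, and let ${\ve h}_1,\ldots,{\ve h}_n$ be the rows of $H$. For every index set $\gamma$ of size $m$ we have
\begin{equation}\label{eq:duality}
|\det({\ve h}_j)_{j\in\bar\gamma}|=\frac{|\det(A_\gamma)|}{\gcd(A)}\,,
\end{equation}
see \cite[Lemma 5G and Corollary 5I]{Schmidt}. Let $U$ be the $(r+d)\times r$ matrix with rows
\[
{\ve u}_j=\frac{{\ve h}_j}{z^*_j+1}\,,\qquad j\in\bar\tau\,.
\]
For a real matrix with at least as many rows as columns we again write $\Sigma(\cdot)$ for the largest absolute value of a maximal minor. Then \eqref{eq:duality} gives
\begin{equation}\label{eq:HU}
\frac{\Sigma(A)}{\gcd(A)}=\Sigma(H)\qquad\text{and}\qquad G(\I)=\frac1{\Sigma(U)}\,.
\end{equation}

\begin{lemma}\label{lem:monotone}
The functions $T(r,d)$ and $G(r,d)$ are nondecreasing in $d$.
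\end{lemma}

\begin{proof}
Given an instance, choose $j\in\bar\tau$ and add a variable $x_{n+1}$ together with the equation $x_{n+1}-x_j=0$. The points ${\ve x}^*$ and ${\ve z}^*$ extend uniquely and give an instance of type $(r,d+1)$. The distance is unchanged, and each of $H$ and $U$ gains a repeated row. By \eqref{eq:HU}, the values of $T$ and $G$ stay the same.
\end{proof}

The next lemma is essentially contained in the sharpness examples of \cite{ACHW}.

\begin{lemma}\label{lem:binary}
For $t\ge1$ the point ${\ve 1}$ is a vertex of the convex hull of
\[
W_t=\Big\{(w_0,\ldots,w_{t-1})\in\Z^t_{\ge0}:\sum_{j=0}^{t-1}2^jw_j\equiv-1\pmod{2^t}\Big\}\,.
\]
\end{lemma}

\begin{proof}
Write ${\ve 1}$ as a convex combination, with positive coefficients, of points of $W_t$. Let $0\le j<t$ and suppose that all these points have $w_0=\cdots=w_{j-1}=1$. The congruence modulo $2^{j+1}$ shows that $w_j$ is odd, so $w_j\ge1$, for each of them. Since the average of $w_j$ is $1$, all of them have $w_j=1$. The claim follows by induction on $j$.
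\end{proof}

We come to the main construction. For an integer $q\ge2$ and an odd integer $k\ge3$, define $Q\in\Z^{k\times k}$ by
\begin{equation}\label{eq:Q}
(Q{\ve x})_1=qx_1+qx_k\,,\qquad (Q{\ve x})_i=qx_i-(q-1)x_{i-1}\quad(2\le i\le k)\,.
\end{equation}
Only the identity and one $k$-cycle contribute to the determinant, so that
\[
D:=\det(Q)=q^k+q(q-1)^{k-1}\,.
\]

\begin{lemma}\label{lem:cycle}
The origin is a vertex of the convex hull of
\[
S=\{{\ve x}\in\Z^k:Q{\ve x}\ge-(q-1){\ve 1}\}\,.
\]
\end{lemma}

\begin{proof}
Let ${\ve x}\in S$ satisfy $x_k\le0$. The first row gives $qx_1\ge-(q-1)$, and hence $x_1\ge0$ by integrality. If $x_{i-1}\ge0$, then the $i$-th row gives $qx_i\ge-(q-1)$, and hence $x_i\ge0$. Therefore ${\ve x}\ge{\ve 0}$, and in particular $x_k=0$.

It follows that $x_k\ge0$ on all of $S$, and that every point of $S$ with $x_k=0$ is nonnegative. If the origin is a convex combination, with positive coefficients, of points of $S$, then all these points have $x_k=0$. They are therefore nonnegative, and so they are all zero.
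\end{proof}

For large $k$ we have $D\approx q^k$, so the lattice $Q\Z^k$ is nearly extremal for the product inequality. The next lemma shows that it is nevertheless defined by a single congruence modulo $D$ whose coefficients are at most about $D/(2q)$ in absolute value.

\begin{lemma}\label{lem:alpha}
Define ${\ve\alpha}\in\R^k$ by
\[
\alpha_i=\frac{(-1)^{i-1}D-q^{i-1}(q-1)^{k-i}}{2q-1}\,,\qquad 1\le i\le k\,.
\]
Then ${\ve\alpha}\in\Z^k$, $\gcd(\alpha_1,\ldots,\alpha_k)=1$ and ${\ve\alpha}^\top{\ve 1}=(q-1)^{k-1}$. Moreover, $(q-1){\ve 1}$ is a vertex of $P_I({\ve\alpha},(q-1)^k)$.
\end{lemma}

\begin{proof}
Put $\sigma_i=(-1)^{i-1}$ and $g_i=q^{i-1}(q-1)^{k-i}$, so that $(2q-1)\alpha_i=\sigma_iD-g_i$. For $i<k$ we have $qg_i=(q-1)g_{i+1}$, which gives
\[
q\alpha_i-(q-1)\alpha_{i+1}=\sigma_iD\,.
\]
Since $k$ is odd and $q(g_1+g_k)=D$, we also have
\[
q\alpha_k+q\alpha_1=\frac{2qD-D}{2q-1}=\sigma_kD\,.
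\]
These identities say that ${\ve\alpha}^\top Q=D{\ve\sigma}^\top$. Hence ${\ve\alpha}^\top={\ve\sigma}^\top\mathrm{adj}(Q)$ is an integer vector. A common divisor of its entries divides $D$, and then it divides every $g_i$. The numbers $g_1=(q-1)^{k-1}$ and $g_k=q^{k-1}$ are coprime, so the entries of ${\ve\alpha}$ have greatest common divisor $1$. Next, $\sum_ig_i=q^k-(q-1)^k$ and $\sum_i\sigma_i=1$, whence
\[
(2q-1)\,{\ve\alpha}^\top{\ve 1}=q(q-1)^{k-1}+(q-1)^k=(2q-1)(q-1)^{k-1}\,.
\]

The lattice $\{{\ve y}\in\Z^k:{\ve\alpha}^\top{\ve y}\equiv0\pmod D\}$ has index $D$ in $\Z^k$. It contains $Q\Z^k$, which has the same index, so the two lattices coincide. Consequently, every nonnegative integer solution of ${\ve\alpha}^\top{\ve y}=(q-1)^k$ has the form $(q-1){\ve 1}+Q{\ve x}$ with ${\ve x}\in S$. As $Q$ is nonsingular, the last claim follows from Lemma \ref{lem:cycle}.
\end{proof}

The lower bounds in Theorems \ref{thm:product} and \ref{thm:collapse} will be derived from polytopes with a single integer point, by means of the following lemma.

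\begin{lemma}\label{lem:cone}
Let $k\ge1$, $B\in\Z^{N\times k}$ and ${\ve p}\in\Z^N_{>0}$. Suppose that ${\ve y}={\ve 0}$ is the only integer solution of $B{\ve y}\ge-{\ve p}$. Let $B'$ be obtained from $B$ by dividing the $i$-th row by $p_i+1$ for each $i$, and let $B''$ be obtained from $B$ by appending the rows of the $k\times k$ identity matrix. Then there is an instance $\I$ of type $(k+1,N-k)$ such that ${\ve z}^*$ is the only integer point of $P(A,{\ve b})$ and
\[
G(\I)\ge\frac1{2(k+1)\Sigma(B')}\,,\qquad
\|{\ve x}^*-{\ve z}^*\|_\infty\ge\frac1{2\Sigma(B'')}\,\frac{\Sigma(A)}{\gcd(A)}\,.
\]
\end{lemma}

\begin{proof}
The hypothesis implies that $B$ has rank $k$. For a positive integer $M$, let $A{\ve x}={\ve b}$ be the system
\[
2x_0+(2M+1)w=2M+3\,,\qquad {\ve s}-B{\ve y}-w{\ve p}=-B{\ve 1}
\]
in the variables $(x_0,w,{\ve y},{\ve s})\in\R\times\R\times\R^k\times\R^N$. It has rank $m=N+1$, and $n-m=k+1$. Set
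\[
{\ve x}^*=(M+\tfrac32,0,{\ve 1},{\ve 0})\,,\qquad {\ve z}^*=(1,1,{\ve 1},{\ve p})\,.
\]
The columns of $x_0$ and ${\ve y}$ are linearly independent. Hence ${\ve x}^*$ is a vertex of degeneracy $N-k$, and the sign constraints of $C_\tau(A,{\ve b})$ are $w\ge0$ and ${\ve s}\ge{\ve 0}$.

In an integer solution $w$ is odd, so $w\ge1$ on $C_\tau(A,{\ve b})$. If $w=1$ and ${\ve s}\ge{\ve 0}$, then $B({\ve y}-{\ve 1})\ge-{\ve p}$, and the integer solution is ${\ve z}^*$. Thus ${\ve z}^*$ is a vertex of $C_\tau(A,{\ve b})$. Since $x_0\ge0$ excludes $w\ge3$, it is also the only integer point of $P(A,{\ve b})$.

With the rows in the order $x_0,w,{\ve y},{\ve s}$, we may take
\[
H=\begin{pmatrix}-(2M+1)&{\ve 0}^\top\\ 2&{\ve 0}^\top\\ {\ve 0}&I_k\\ 2{\ve p}&B\end{pmatrix}.
\]
The entries in the first column of $U$ lie in $[0,2]$, and the remaining columns form the matrix $B'$ with an additional zero row. Expansion along the first column gives $\Sigma(U)\le2(k+1)\Sigma(B')$.

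The largest absolute maximal minor of $H$ that uses the first row is $(2M+1)\Sigma(B'')$, and the other minors do not depend on $M$. Hence $\Sigma(H)=(2M+1)\Sigma(B'')$ for large $M$. Finally, $x^*_0-z^*_0=(2M+1)/2$. Both inequalities now follow from \eqref{eq:HU}.
\end{proof}

\section{Proof of Theorem \ref{thm:knapsack}}

Let $q=2^t$ be the smallest power of two with $q\ge\max\{4,3/\epsilon\}$, and let $k$ be the smallest odd integer with $k\ge1+q\ln q$. Set $n_0=kt$. This number has the stated order of magnitude.

We first treat $n=n_0$, so that $2^n=q^k$. Take ${\ve\alpha}$ from Lemma \ref{lem:alpha}, and let ${\ve a}$ have the entries
\[
a_{ij}=2^j\alpha_i\,,\qquad 1\le i\le k\,,\quad 0\le j<t\,.
\]
Their greatest common divisor is $1$, and $\beta=(q-1){\ve\alpha}^\top{\ve 1}=(q-1)^k$.

Write ${\ve 1}$ as a convex combination, with positive coefficients, of nonnegative integer solutions ${\ve x}$ of ${\ve a}^\top{\ve x}=\beta$. The linear map given by $y_i=\sum_j2^jx_{ij}$ sends them to nonnegative integer solutions of ${\ve\alpha}^\top{\ve y}=(q-1)^k$, and it sends ${\ve 1}$ to $(q-1){\ve 1}$. By Lemma \ref{lem:alpha}, each of our solutions satisfies $\sum_j2^jx_{ij}=2^t-1$ for all $i$. By Lemma \ref{lem:binary}, applied for each $i$, they all equal ${\ve 1}$. Hence ${\ve 1}$ is a vertex of $P_I({\ve a},\beta)$.

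The choice of $k$ gives $(1-1/q)^{k-1}\le1/q$, that is $(q-1)^{k-1}\le q^{k-2}$. Therefore $D\le q^k+q^{k-1}$ and
\[
\|{\ve a}\|_\infty\le\frac q2\cdot\frac{D+q^{k-1}}{2q-1}\le\frac{q^k}4\cdot\frac{2q+4}{2q-1}\le\Big(1+\frac3q\Big)2^{n-2}\,.
\]
Similarly, $0<\beta<q^{k-1}\le2^{n-2}$. This proves \eqref{eq:knapsack} for $n=n_0$.

To pass from $n$ to $n+1$, replace ${\ve a}$ with $(2{\ve a}^\top,1)^\top$. The norm doubles and $\beta$ becomes $2\beta+1$, so \eqref{eq:knapsack} is preserved. In every nonnegative integer solution of the new equation the last variable is odd, and hence at least $1$. The solutions in which it equals $1$ correspond to the solutions of the old equation. Thus ${\ve 1}$ remains a vertex. \qed

\section{Proof of Theorem \ref{thm:main}}

Choose $\eta\in(0,1)$ with $2(1-\eta)^2/(1+\eta)\ge2-\epsilon$. By Theorem \ref{thm:knapsack} there are $s\ge2$, ${\ve a}\in\Z^s$ and $\beta={\ve a}^\top{\ve 1}$ such that ${\ve 1}$ is a vertex of $P_I({\ve a},\beta)$ and
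\[
\max\{\|{\ve a}\|_\infty,\beta\}\le L:=(1+\eta)2^{s-2}\,.
\]
Put $C=s/\eta$ and let $r\ge Cd$. Then $t=r-d(s-1)$ satisfies $t\ge(1-\eta)r>0$. Fix an integer $M\ge1/\eta$, set $c_j=2^j+M2^t$ for $0\le j<t$, and define the matrix with $d+1$ rows
\[
A=\begin{pmatrix}
2^t&c_0&c_1&\cdots&c_{t-1}&&&\\
0&-\beta&0&\cdots&0&{\ve a}^\top&&\\
\vdots&\vdots&\vdots&&\vdots&&\ddots&\\
0&-\beta&0&\cdots&0&&&{\ve a}^\top
\end{pmatrix},
\]
where the entries not shown are zero. Its first row is the one used for the sharpness examples in \cite{ACHW}. We denote the variables by $(x_0,{\ve w},{\ve v}_1,\ldots,{\ve v}_d)$, with ${\ve w}\in\R^t$ and ${\ve v}_i\in\R^s$. The matrix has rank $m=d+1$, and $n-m=t+d(s-1)=r$.

Let ${\ve z}^*={\ve 1}$ and ${\ve b}=A{\ve 1}$. Only the first entry of ${\ve b}$ is nonzero. Hence $P(A,{\ve b})$ has a vertex ${\ve x}^*$ of degeneracy $d$ whose only nonzero entry is $x^*_0=1+2^{-t}\sum_jc_j$. In particular,
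\begin{equation}\label{eq:far}
\|{\ve x}^*-{\ve z}^*\|_\infty\ge2^{-t}\sum_{j=0}^{t-1}c_j>tM\,.
\end{equation}

To see that ${\ve z}^*$ is a vertex of $C_\tau(A,{\ve b})$, write it as a convex combination, with positive coefficients, of integer solutions with ${\ve w}\ge{\ve 0}$ and ${\ve v}_i\ge{\ve 0}$. Reducing the first equation modulo $2^t$ shows that each of them has ${\ve w}\in W_t$. By Lemma \ref{lem:binary} they all have ${\ve w}={\ve 1}$, and then $x_0=1$. The remaining equations become ${\ve a}^\top{\ve v}_i=\beta$. By the choice of ${\ve a}$, all the solutions have ${\ve v}_i={\ve 1}$ for every $i$. Thus we have an instance $\I$ of type $(r,d)$.

It remains to bound $\Sigma(A)$. Divide the columns into $d+2$ classes of parallel vectors: the columns of $x_0,w_1,\ldots,w_{t-1}$, the single column of $w_0$, and the columns of ${\ve v}_i$ for each $i$. A nonsingular $m\times m$ submatrix takes at most one column from each class, so it misses exactly one class. If it misses one of the first two classes, its determinant is, up to sign, an entry of the first row times $d$ entries of ${\ve a}$. If it misses the class of some ${\ve v}_i$, one of these $d$ factors is replaced with $\beta$. In all cases
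\[
\Sigma(A)\le(M+1)2^tL^d\,.
\]
Combining this with \eqref{eq:far} and $\gcd(A)\ge1$, we obtain
\[
T(\I)\ge\frac{tM}{r}\cdot\frac{2^{t+d(s-1)}}{(M+1)2^tL^d}
=\frac tr\cdot\frac M{M+1}\Big(\frac2{1+\eta}\Big)^d
\ge(1-\eta)^2\Big(\frac2{1+\eta}\Big)^d.
\]
By the choice of $\eta$ the right-hand side is at least $(2-\epsilon)^d$, which proves \eqref{eq:main}. \qed

\section{Proof of Corollary \ref{cor:support}}

Choose $\eta>0$ with $m\log(1+\eta)\le\epsilon$. Take ${\ve a}\in\Z^s$ from Theorem \ref{thm:knapsack} with $\|{\ve a}\|_\infty\le L=(1+\eta)2^{s-2}$. Let $A$ be the block diagonal matrix with $m$ blocks ${\ve a}^\top$, and let ${\ve b}=A{\ve 1}$. Then ${\ve 1}$ is a vertex of $P_I(A,{\ve b})$ with support of size $ms$, and $\log\Sigma(A)\le m\log L\le ms-2m+\epsilon$. This gives \eqref{eq:support}.

For the second statement use $m-1$ blocks and set
\[
A=\begin{pmatrix}
1&2&{\ve 1}^\top&\cdots&{\ve 1}^\top\\
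0&0&{\ve a}^\top&&\\
\vdots&\vdots&&\ddots&\\
0&0&&&{\ve a}^\top
\end{pmatrix},\qquad{\ve b}=A{\ve 1}\,.
\]
In a convex combination of nonnegative integer solutions that equals ${\ve 1}$, the last $m-1$ equations force all block variables to be $1$. The first equation then reads $x_1+2x_2=3$, and Lemma \ref{lem:binary} gives $x_1=x_2=1$. So ${\ve 1}$ is a vertex, with support of size $(m-1)s+2$.

A nonsingular $m\times m$ submatrix contains a column from each block and one further column. If that column is one of the first two, the determinant is at most $2L^{m-1}$ in absolute value. Otherwise the determinant is, up to sign, a difference of two entries of ${\ve a}$ times $m-2$ further entries, and the same bound holds. Hence
\[
\log\Sigma(A)\le1+(m-1)(s-2)+\epsilon=\big((m-1)s+2\big)-(2m-1)+\epsilon\,.
\]
Finally, add $\lceil L\rceil$ times the first equation to each of the others. This makes the matrix nonnegative and changes neither the polyhedron nor the maximal minors. \qed

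\section{Proof of Theorem \ref{thm:product}}\label{sec:product}

\subsection{The upper bound}

Take an instance $\I$ of type $(r,d)$, put $N=r+d$, and let
\[
K=\{{\ve y}\in\R^r:|{\ve u}_j\cdot{\ve y}|<1\text{ for all }j\in\bar\tau\}\,.
\]
If ${\ve y}\in K$ is an integer point, then $|{\ve h}_j\cdot{\ve y}|\le z^*_j$ for all $j\in\bar\tau$. Both points ${\ve z}^*\pm H{\ve y}$ then lie in $C_\tau(A,{\ve b})$, so ${\ve y}={\ve 0}$. Minkowski's first theorem gives
\begin{equation}\label{eq:minkowski}
\vol_r(K)\le2^r\,.
\end{equation}

The set $UK$ is an $r$-dimensional central section of the cube $(-1,1)^N$. By Vaaler's theorem \cite{Vaaler} its volume, which equals $\sqrt{\det(U^\top U)}\,\vol_r(K)$, is at least $2^r$. Hence $1\le\det(U^\top U)\le\binom Nr\Sigma(U)^2$. In view of \eqref{eq:HU}, this is \eqref{eq:slicing}.

For \eqref{eq:product}, choose a linear map $\Phi$ that sends the ellipsoid of least volume containing the points $\pm{\ve u}_j$ to the Euclidean unit ball, and put ${\ve v}_j=\Phi{\ve u}_j$. Then $\|{\ve v}_j\|_2\le1$. By John's theorem \cite{John} there are $\lambda_j\ge0$ with $\sum_j\lambda_j{\ve v}_j{\ve v}_j^\top=I_r$ and $\sum_j\lambda_j=r$. The Cauchy--Binet formula yields
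\[
1=\sum_{|J|=r}\det({\ve v}_j)_{j\in J}^2\prod_{j\in J}\lambda_j
\le\det(\Phi)^2\,\Sigma(U)^2\,\frac{r^r}{r!}\le\det(\Phi)^2\,\Sigma(U)^2\,e^r\,.
\]
Let $K'=\{{\ve y}:|{\ve v}_j\cdot{\ve y}|<1\text{ for all }j\in\bar\tau\}$. Then $K=\Phi^\top K'$, and \eqref{eq:HU} and \eqref{eq:minkowski} imply
\begin{equation}\label{eq:GK}
G(\I)\le e^{r/2}|\det(\Phi)|\le\frac{(4e)^{r/2}}{\vol_r(K')}\,.
\end{equation}
The set $K'$ contains the open unit ball, and hence an open cube of side $2/\sqrt r$. This gives $G(\I)\le(er)^{r/2}$, which settles the case $\ell=r$.

For the other case we follow \cite{Gluskin}. Put $\mu=\ln(2N/r)$, and let ${\ve\xi}\in\R^r$ have independent centred Gaussian entries of variance $1/(2\mu)$. Each event $|{\ve v}_j\cdot{\ve\xi}|\ge1$ has probability at most $e^{-\mu}=r/(2N)\le1/2$. By \v{S}id\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Using $1-x\ge4^{-x}$ for $0\le x\le1/2$, we get
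\[
\Pr({\ve\xi}\in K')\ge\Big(1-\frac r{2N}\Big)^N\ge2^{-r}\,.
\]
The density of ${\ve\xi}$ is at most $(\mu/\pi)^{r/2}$, so $\vol_r(K')\ge(\pi/(4\mu))^{r/2}$. Now \eqref{eq:GK} gives
\[
G(\I)\le\Big(\frac{16e\mu}{\pi}\Big)^{r/2}\le\big(10\log(2+2d/r)\big)^{r/2}\,,
\]
since $16e\ln2/\pi<10$.

\subsection{The lower bound}

We first construct one block.

\begin{lemma}\label{lem:block}
For every $k\ge1$ there is a matrix $B_k\in\Z^{2^k\times k}$ such that ${\ve y}={\ve 0}$ is the only integer solution of $B_k{\ve y}\ge-k{\ve 1}$ and
\[
\Sigma\Big(\frac{B_k}{k+1}\Big)\le\Big(\frac{256}k\Big)^{k/2}.
\]
\end{lemma}

\begin{proof}
There are at most $2^k\binom{2k}k\le8^k$ vectors ${\ve v}\in\Z^k$ with $\|{\ve v}\|_1\le k$. Choose a prime $p$ with $8^k<p\le2\cdot8^k$, and let ${\ve g}$ be uniformly distributed in $(\Z/p\Z)^k$. Each nonzero vector ${\ve v}$ as above satisfies ${\ve g}\cdot{\ve v}\equiv0\pmod p$ with probability $1/p$. Hence, for some ${\ve g}$, the lattice $\{{\ve v}\in\Z^k:{\ve g}\cdot{\ve v}\equiv0\pmod p\}$ contains none of them. Let the columns of $V$ form a basis of this lattice, so that $|\det(V)|\le p\le16^k$.

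Let $E$ be the matrix whose rows are all vectors in $\{-1,1\}^k$, and set $B_k=EV$. The system $B_k{\ve y}\ge-k{\ve 1}$ says that $\|V{\ve y}\|_1\le k$, so its only integer solution is ${\ve y}={\ve 0}$. By Hadamard's inequality, $\Sigma(B_k/(k+1))\le k^{k/2}16^k/(k+1)^k\le(256/k)^{k/2}$.
\end{proof}

The row $A=(2^r,1,2,\ldots,2^{r-1})$ with right-hand side $2^{r+1}-1$, the vertex ${\ve x}^*$ supported on the first coordinate and ${\ve z}^*={\ve 1}$ form an instance of type $(r,0)$, by Lemma \ref{lem:binary}. It has $G=1$. Hence $G(r,d)\ge1$ by Lemma \ref{lem:monotone}, and we may assume that $\ell\ge6$.

Put $k=\lfloor\ell/3\rfloor$, so that $\ell/6\le k\le r-1$. Write $r-1=k_1+\cdots+k_h$ with $k\le k_i<2k$ for all $i$. Apply Lemma \ref{lem:cone} to the block diagonal matrix with blocks $B_{k_1},\ldots,B_{k_h}$, taking the entries of ${\ve p}$ equal to $k_i$ on the $i$-th block. We obtain an instance $\I$ of type $(r,d')$ with
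\[
d'\le\sum_{i=1}^h2^{k_i}\le r\,2^{2\ell/3}\le r(2^{\ell-1}-1)\le d\,.
\]
A nonzero maximal minor of a block diagonal matrix is, up to sign, a product of maximal minors of the blocks. Therefore, by Lemmas \ref{lem:monotone}, \ref{lem:cone} and \ref{lem:block},
\[
G(r,d)\ge G(\I)\ge\frac1{2r}\prod_{i=1}^h\Big(\frac{k_i}{256}\Big)^{k_i/2}
\ge\frac1{2r}\Big(\frac\ell{1536}\Big)^{(r-1)/2}
\ge\frac1{2r^{3/2}}\Big(\frac\ell{1536}\Big)^{r/2},
\]
where the last step uses $\ell\le r$. Since $2r^{3/2}\le16^{r/2}$ and $16\cdot1536<2^{15}$, the lower bound in \eqref{eq:product} follows. \qed

\section{Proof of Theorem \ref{thm:collapse}}

For ${\ve v}\in\R^k$ put $v_0=0$. Let $R$ be the $k(k+1)\times k$ matrix whose rows are the linear forms $v_i-v_j$, for all ordered pairs of distinct $i,j\in\{0,\ldots,k\}$. This matrix is totally unimodular. Define $V\in\Z^{k\times k}$ by
\[
V{\ve y}=\big(y_1,\ldots,y_{k-1},(k+1)y_k-y_1-\cdots-y_{k-1}\big)^\top,
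\]
so that $\det(V)=k+1$.

Suppose that ${\ve y}\in\Z^k$ and that ${\ve v}=V{\ve y}$ satisfies $R{\ve v}\ge-{\ve 1}$. Then the integers $v_0,\ldots,v_k$ differ pairwise by at most $1$, so ${\ve v}\in\{0,1\}^k$ or ${\ve v}\in\{0,-1\}^k$. The sum of the entries of ${\ve v}$ is divisible by $k+1$. Hence ${\ve v}={\ve 0}$ and ${\ve y}={\ve 0}$.

The rows of $V^{-1}$ are the forms $v_1,\ldots,v_{k-1}$ and $(v_1+\cdots+v_k)/(k+1)$. All of them lie in the convex hull of the rows of $R$. Since the determinant is linear in each row, it follows that
\[
\Sigma\begin{pmatrix}RV\\ I_k\end{pmatrix}=(k+1)\,\Sigma\begin{pmatrix}R\\ V^{-1}\end{pmatrix}\le k+1\,.
\]

Now apply Lemma \ref{lem:cone} with ${\ve p}={\ve 1}$ to the block diagonal matrix $B$ with $h$ blocks $RV$. This matrix has $hk$ columns and $hk(k+1)$ rows, so the resulting instance has type $(hk+1,hk^2)$, and ${\ve z}^*$ is the only integer point of $P(A,{\ve b})$. After a permutation of its rows, $B''$ is block diagonal as well, and so $\Sigma(B'')\le(k+1)^h$. This gives \eqref{eq:collapse}. The last statement of the theorem is the case $h=1$, $k=r-1$. \qed

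\end{document}
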